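# How Much Risk Aversion Can Be Certified in Wasserstein Distributionally Robust Games? Sharp Limits on Monotonicity Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang et al. (2025) showed that a Wasserstein-penalized game is strongly monotone, for all private data, once every penalty exceeds an explicit floor. Assuming P ≠ NP, we determine how far a deterministic polynomial-time test can lower this floor, for quadratic-bilinear costs and squared Euclidean transport cost. Suppose the true floor is at least $R$ times smaller. For polytopal supports, the best guaranteed reduction factor is exactly $2R/(R+1)<2$. For boxes, it is an explicit function asymptotic to $4(R/(3\pi))^{2/3}$. For boxes of bounded dimension, it is $(2+o(1))R/\ln R$.

**Keywords:** Distributionally robust games, Wasserstein penalties, monotonicity, hardness of approximation

## 1. Introduction

### 1.1 Motivation

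In a Wasserstein-penalized game, each agent faces an adversary who may move that agent's samples at a price. A lower price expresses greater risk aversion. Building on Sinha et al. (2017), Wang et al. (2025) give a floor $\lambda_0$ above which the game is strongly monotone and their equilibrium seeking algorithm converges. The floor is easy to compute and uses no samples, so agents can keep both their data and their penalties private. It can also be very conservative. We ask how much of the excluded range of risk aversion an efficient test could recover, still without seeing the data.

Pantazis et al. (2024) show that robust quadratic-bilinear games can be nonmonotone. Velasevic et al. (2026) give sufficient monotonicity certificates for strategically robust dynamic games. The closest work on the limits of certificates comes from robust control. Testing positive semidefiniteness over a box of matrices is NP-hard (Nemirovski, 1993; Ahmadi and Hall, 2020). For a box centered at the nominal matrix with edges of rank two, Ben-Tal and Nemirovski (2002) approximate the margin within $\pi/2$. Their problem contains the little Grothendieck problem, for which Briët et al. (2017) prove this factor optimal.

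These results do not answer our question. Risk aversion perturbs the nominal Jacobian in a one-sided way, and the possible perturbations depend on the faces of the supports. We find that no constant approximation factor is possible unless P = NP, and that the achievable improvement depends strongly on the supports.

### 1.2 Main contributions

We consider quadratic-bilinear games with squared Euclidean transport cost. Let $\Psi(R)$ be the best factor by which a deterministic polynomial-time test can lower $\lambda_0$ on all games whose true floor is at most $\lambda_0/R$. Assuming P ≠ NP, we prove matching upper and lower bounds in three cases.

1. **A factor-two barrier for polytopal supports.** For this standard support model (Mohajerin Esfahani and Kuhn, 2018), $\Psi(R)=2R/(R+1)$. Thus no efficient test can guarantee to halve the floor of Wang et al., however conservative it is. This holds even for scalar decisions and a box cut by one inequality.

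2. **The exact curve for box supports.** Here $\Psi(R)=1/\sin^2(\theta/2)$, where $\theta\in(0,\pi)$ solves $\sin\theta-\theta\cos\theta=\pi/R$.

3. **A logarithmic loss for boxes of bounded dimension.** Here $\Psi(R)=(2+o(1))R/\ln R$. The loss already occurs for scalar agents who are all exposed to the same aggregate.

The tests are unconditional. The hardness results concern certification, and do not say that computing one equilibrium is hard.

## 2. Problem Formulation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm of a matrix, and $t_+=\max(t,0)$. Agent $i\in\{1,\dots,N\}$ holds a penalty $\lambda_i>0$ and an empirical distribution $\hat{\mathbb P}_i$ on a support $\Xi_i$. It chooses $x_i\in X_i$ to minimize
$$
H_i(x)=\mathbb E_{\hat\xi_i\sim\hat{\mathbb P}_i}\max_{\xi_i\in\Xi_i}\big\{f_i(x,\xi_i)-\lambda_i|\xi_i-\hat\xi_i|^2\big\}.
$$
An equilibrium of this game is a distributionally robust Nash equilibrium (DRNE). We call $(f_i,\Xi_i)_{i\le N}$ a *model*, and impose the following throughout.

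**Assumption 1.**

a) $X_i=[-1,1]^n$, and $\Xi_i\subset\mathbb R^m$ is a nonempty polytope given by linear inequalities.

b) $f_i(x,\xi_i)=q_i(x)+\xi_i^\top C_ix$ with $q_i$ quadratic. Writing $\operatorname{col}(\nabla_{x_i}q_i)=Ax+a$, the matrix $A_s=(A+A^\top)/2$ has smallest eigenvalue $\mu>0$. □

Let $B_i$ be $C_i$ with the columns of all other agents set to zero. The pseudo-gradient on $X=\prod_iX_i$ is
$$
F(x)=Ax+a+\sum_iB_i^\top\,\mathbb E\operatorname{proj}_{\Xi_i}\Big(\hat\xi_i+\frac{C_ix}{2\lambda_i}\Big).\tag{1}
$$
The assumptions of Wang et al. (2025) hold with $L_{x_i}=\|B_i\|$ and $L_{\xi_i}=\|C_i\|$. Their Proposition 12 makes $F$ strongly monotone when all penalties exceed
$$
\lambda_0=\frac{\sqrt N}{2\mu}\max_i\|B_i\|\,\|C_i\|.
$$
We exclude the trivial case $\lambda_0=0$.

**Definition 2.** The *true floor* $\lambda^\star$ is the infimum of all $\lambda>0$ such that $F$ is monotone on $X$ for all datasets and all penalties $\lambda_i\ge\lambda$. Put $\gamma=\lambda^\star/\lambda_0\in[0,1]$. □

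Above the true floor, monotonicity is strong. Indeed, for $t\in(0,1)$ we have $F(x)=(1-t)Ax+F'(tx)$, where $F'$ uses penalties $t\lambda_i$. So $\lambda^\star$ is the best possible replacement for $\lambda_0$.

**Definition 3.** A *test* for a class of models is a deterministic polynomial-time algorithm that maps each rational model in the class to a number $\hat\lambda\ge\lambda^\star$. For $R>1$, let $\Psi(R)$ be the supremum of all $S$ for which some test satisfies
$$
\lambda^\star\le\lambda_0/R\quad\Longrightarrow\quad\hat\lambda\le\lambda_0/S.\qquad\square
$$

To rule out a value $S$, we map YES instances of an NP-hard problem to $\gamma>1/S$ and NO instances to $\gamma<1/R$, with fixed slack. Our tests use spectral computations and concave maximization over semidefinite matrices. These are needed only to fixed accuracy, with the output rounded upward.

A *face projector* of $\Xi_i$ is the orthogonal projector onto the direction space of a nonempty face. Let $\Pi_i$ be that of $\Xi_i$ itself. For a tuple $\Theta=(\Theta_i)$ of face projectors, define
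$$
\Gamma(\Theta)=\max_{v\ne0}\frac{-\sum_i\langle B_iv,\Theta_iC_iv\rangle}{2\lambda_0\,v^\top Av}
=\max_{|v|=1}\Big(-\sum_i\langle\tilde B_iv,\Theta_i\tilde C_iv\rangle\Big).
$$
In the second expression we omit agents with $B_i=0$ and set
$$
\tilde B_i=\frac{\sqrt\mu}{\|B_i\|}B_iA_s^{-1/2},\qquad
\tilde C_i=\frac{\|B_i\|}{2\lambda_0\sqrt\mu}C_iA_s^{-1/2}.
$$
Stack these into matrices $\tilde B,\tilde C$ with rows $b_j^\top,c_j^\top$. The $B_i$ act on disjoint blocks and $\|\tilde C_i\|\le N^{-1/2}$, so
$$
\|\tilde B\|\le1,\qquad\|\tilde C\|\le1,\qquad\operatorname{tr}\tilde C^\top\tilde C\le m.\tag{2}
$$

Call $\Theta$ *attainable* if, for every common penalty $\lambda$, some datasets give $F$ the Jacobian $A+\frac1{2\lambda}\sum_iB_i^\top\Theta_iC_i$ on a nonempty open subset of $X$. A *box* is a product of intervals of positive length.

**Lemma 4.** We have $\gamma\le\max_\Theta\Gamma(\Theta)$, and $\gamma\ge\Gamma(\Theta)$ for every attainable $\Theta$. The tuple $\Pi$ is attainable. For box supports every tuple is attainable, and
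$$
\gamma=\max_{|v|=1}\phi(v),\qquad\phi(v)=\sum_j\big(-\langle b_j,v\rangle\langle c_j,v\rangle\big)_+.\tag{3}
$$

*Proof:* On the sum of a face and its normal cone, $\operatorname{proj}_{\Xi_i}$ is affine, with the face projector as its linear part. These sets cover $\mathbb R^m$. For $\lambda_i\ge\lambda$ and $v=x-x'$, integration along a segment therefore gives
$$
\langle F(x)-F(x'),v\rangle=v^\top Av+\frac1{2\lambda}\sum_i\langle B_iv,\bar\Theta_iC_iv\rangle,
$$
where each $\bar\Theta_i$ is a convex combination of face projectors. The factor $\lambda/\lambda_i$ is absorbed because vertices have projector zero. This proves the upper bound. An attainable $\Theta$ violates monotonicity whenever $\lambda<\lambda_0\Gamma(\Theta)$, which proves the lower bound.

To attain $\Pi$, take one sample in the relative interior of each support and take $x$ near zero. For boxes, the face projectors are the diagonal $0/1$ matrices. Choose a small $x$ at which no nonzero row of any $C_i$ vanishes. Put each sample coordinate at the midpoint of its interval if the desired diagonal entry is 1. Otherwise put it at the endpoint toward which $C_ix$ points. ■

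## 3. Limits of Monotonicity Tests

### 3.1 Polytopal Supports

We first construct models for which $\lambda_0$ is known. Fix $\delta\in(0,1/2]$ and $N\ge1/\delta$. Take $B,C\in\mathbb R^{m\times n}$ of norm 1, a matrix $D$ of norm at most $\delta$, and a symmetric $Q$ with smallest eigenvalue in $[1,1+\delta]$.

Let $\bar x=\frac1N\sum_ix_i$. The *consensus model* has a common support $\Xi$ and costs $q_i(x)=\frac12x^\top Ax$, where $A$ is symmetric and
$$
x^\top Ax=N\bar x^\top Q\bar x+\delta^{-2}\sum_i|x_i-\bar x|^2,\qquad
C_ix=Bx_i+C\sum_{l\ne i}x_l+Dx.
$$

**Lemma 5.** In a consensus model, with an absolute implied constant,
$$
\Gamma(\Theta)=\max_{z^\top Qz\le1}\Big(-\frac1N\sum_i\langle Bz,\Theta_iCz\rangle\Big)+O(\delta).
$$

*Proof:* Each of $\mu$, $\|B_i\|$ and $\|C_i\|/\sqrt N$ is $1+O(\delta)$. Hence $2\lambda_0=N(1+O(\delta))$. Normalize $v^\top Av=N$. Then $\bar v$ ranges over $\{z:z^\top Qz\le1\}$, and $\frac1N\sum_i|v_i-\bar v|^2\le\delta^2$. Consequently both $B_iv-B\bar v$ and
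$$
C_iv/N-C\bar v=\big((B-C)v_i+Dv\big)/N
$$
have root mean square $O(\delta)$ over $i$. The claim follows from Cauchy–Schwarz. ■

**Theorem 6.** If P ≠ NP, then for polytopal supports and every $R>1$,
$$
\Psi(R)=\frac{2R}{R+1}.
$$
The same holds when $n=1$ and the common support is a box cut by one inequality.

*Proof: The test.* For a face projector $\Theta_i$ and any vectors $b,c$,
$$
-4\langle b,\Theta_ic\rangle\le|\Theta_i(b-c)|^2\le|\Pi_i(b-c)|^2\le|b|^2+|c|^2-2\langle b,\Pi_ic\rangle.
$$
Summing over agents and using (2) and Lemma 4 gives
$$
\gamma\le\frac{1+\Gamma(\Pi)}2\le\frac{1+\gamma}2.
$$
The test computes the eigenvalue $\Gamma(\Pi)$ and returns $\lambda_0(1+\Gamma(\Pi))/2$.

*The reduction.* Consider polyhedra $P\subset\mathbb R_+^k$ with integer vertices, such that the direction space of each face is spanned by $\{0,\pm1\}$-vectors. It is NP-hard to decide whether some vertex has a given integer coordinate sum $T$, even if $P$ is known to contain a point of sum at most $T$. Two families show this:

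- For $P=\prod_j[0,a_j]$, the problem is Subset Sum. This gives the box cut by one inequality.
- For the polyhedron of unit flows between two nodes of a digraph, vertices are simple paths and face directions are spanned by signed cycles. This gives Hamiltonian Path, so large coefficients are not essential.

Let $S>2R/(R+1)$. Choose $s\in(0,1/R)$ with $(1+s)/2>1/S$ and with $s$ and $\sqrt{1-s^2}$ rational. Put
$$
b=(1,0),\quad c=(-s,\sqrt{1-s^2}),\quad\sigma=\delta/k,\quad h=(b+c,\ 3\cdot\mathbf 1/\sigma),
$$
$$
\Xi=\big\{\xi\in[-1,1]^2\times\sigma P:\ \langle h,\xi\rangle\le3T\big\}.
$$
This is a nonempty polytope. Use the consensus model with $n=1$, $Q=1$, $N>\max(k,1/\delta)$ and
$$
B=(b,0),\qquad C=(c,0),\qquad Dx=(0,0,\delta x_1,\dots,\delta x_k).
$$

*NO instances.* Take a relative interior point $\xi$ of a face of $\Xi$, whose projector is $\Theta$. The smallest face of $[-1,1]^2\times\sigma P$ containing $\xi$ has direction space $W=\mathbb R^J\times W_P$, with $J\subseteq\{1,2\}$. Its projector $\Pi_W$ satisfies $-\langle B,\Pi_WC\rangle\in\{0,s\}$. If $\langle h,\xi\rangle<3T$, then $\Theta=\Pi_W$.

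Suppose instead that $\langle h,\xi\rangle=3T$. If $\mathbf 1\perp W_P$, the coordinate sum is constant on the corresponding face of $P$ and equals its integer value at a vertex. Tightness puts this integer within $2/3$ of $T$. It then equals $T$, contrary to the NO assumption.

Hence some $\{0,\pm1\}$-vector in $W_P$ has nonzero sum. So $h_W=\Pi_Wh$ satisfies $|h_W|\ge3/(\sigma\sqrt k)\ge3/\delta$. Since $\Theta=\Pi_W-h_Wh_W^\top/|h_W|^2$ and $|b+c|\le2$, we get $-\langle B,\Theta C\rangle\le s+\delta^2$. Lemmas 4 and 5 give $\gamma\le s+O(\delta)$.

*YES instances.* Let $y^*$ be a vertex with sum $T$. Then $\xi^0=(0,\sigma y^*)$ lies inside an edge of $\Xi$ parallel to $(b-c,0)$. The projector $\Theta$ of this edge satisfies
$$
-\langle B,\Theta C\rangle=|b-c|^2/4=(1+s)/2.
$$

It remains to attain $\Theta$ for all agents with samples inside $\Xi$. The normal cone of the edge is $\mathbb R_+h+(\{0\}\times\mathcal K)$, where $\mathcal K$ is the full-dimensional normal cone of $P$ at $y^*$. Given $\lambda$, choose a small $x$ with $(x_1,\dots,x_k)\in\operatorname{int}\mathcal K$ and $\sum_lx_l>0$. This is possible because $N>k$.

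Write $C_ix/(2\lambda)=(d_i,e)$. Then $e\in\operatorname{int}\mathcal K$ and $\langle b+c,d_i\rangle=(1-s)\sum_lx_l/(2\lambda)>0$. For small $\nu>0$, the sample $\hat\xi_i=(\nu(b+c)-d_i,\ \sigma y^*)$ therefore lies in $\Xi$. Moreover,
$$
\hat\xi_i+\frac{C_ix}{2\lambda}-\xi^0=\nu h+\big(0,\ e-3\nu\mathbf 1/\sigma\big)
$$
lies in the relative interior of the edge's normal cone. So the projection in (1) has Jacobian $\Theta$ nearby, and $\gamma\ge(1+s)/2-O(\delta)$. A sufficiently small fixed $\delta$ completes the reduction. ■

### 3.2 A Hard Family of Quadratic Forms

Boxes have no hidden edges, so hardness must come from the costs. We follow Guruswami et al. (2016) and Briët et al. (2017) in distinguishing basis vectors from vectors with no large coordinate; see also Bhattiprolu et al. (2018).

Because (3) is homogeneous of degree two, we must also control vectors concentrated on very few blocks. For this we combine the smooth label cover construction of Khot (2002) with the tensorization argument of Dinur and Steurer (2014).

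Call $z=(z_u)_{u\in V}\in(\mathbb R^k)^V$ a *labeling* if every $z_u$ is a standard basis vector.

**Lemma 7.** For every rational $\delta\in(0,1/2]$ there is $k$ such that, unless P = NP, no polynomial-time algorithm distinguishes the following cases. The input is a symmetric rational matrix $Q$ on $(\mathbb R^k)^V$ with smallest eigenvalue in $[1,1+\delta]$.

- YES: some labeling satisfies $z^\top Qz\le(1+\delta)|V|$.
- NO: $\sum_u|z_u|_\infty^2\le\delta^2z^\top Qz$ for every $z$.

*Proof:* By Håstad (2001), it is NP-hard to distinguish satisfiable 3-CNF formulas, with three distinct variables per clause, from those in which every assignment violates at least $1/10$ of the clauses.

*Construction.* The labels of a clause are its seven satisfying assignments. Draw a uniform clause $u$. Then draw a question $w$ and a map $\pi$ on labels as follows:

- With probability $1-2p$, let $w=u$ and let $\pi$ be the identity.
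- With probability $p$, let $w$ be a uniform variable of $u$ and let $\pi$ return its value.
- With probability $p$, let $w$ be a fixed dummy question and let $\pi$ be constant.

Take $L$ independent copies, so that $V$ is the set of $L$-tuples of clauses and $k=7^L$. Define $(\pi z_u)(\beta)=\sum_{j:\pi(j)=\beta}z_u(j)$ and
$$
(Gz)_w=\mathbb E[\pi z_u\mid w],\qquad\Delta(z)^2=\mathbb E|\pi z_u-(Gz)_w|^2.
$$
The operator $G$ is the $L$th tensor power of its one-copy version $G_1$. In this proof, $\|\cdot\|$ denotes the root mean square Euclidean norm over $u$ or $w$. Set
$$
z^\top Qz=|V|\big(\|z\|^2+\delta\|Gz\|^2+9\delta^{-2}\Delta(z)^2\big).
$$

A satisfying assignment gives a labeling with $\Delta(z)=0$ and $\|Gz\|=\|z\|=1$, which is the YES case. Clearly $Q\succeq I$. If $Q\succ(1+\delta)I$, the formula is unsatisfiable and we can answer directly. From now on, suppose every assignment violates at least $1/10$ of the clauses.

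*A contraction estimate.* With $c_0=120^{-2}$, we claim that every entrywise nonnegative $h$ satisfies
$$
\|Gh\|^2\le(1-c_0p)^L\,\mathbb E|h_u|_1^2.\tag{4}
$$
For $L=1$, write $h_u=r_u\bar h_u$, with $r_u\ge0$ and $\bar h_u$ a probability vector. Normalize $\mathbb Er_u^2=1$ and let $s$ be the standard deviation of $r_u$. If $G_{\rm var}$ is the operator of the variable branch, then
$$
\|G_1h\|^2\le(1-2p)+p\|G_{\rm var}h\|^2+p(1-s^2).
$$
Jensen's inequality gives $\|G_{\rm var}h'\|^2\le\mathbb E|h'_u|_1^2$ for every real $h'$. This proves the claim if $s\ge1/120$.

Now draw a global assignment using the distributions $(G_{\rm var}\bar h)_w$, and independently draw a clause label from $\bar h_u$. They agree at $w$ with probability $\|G_{\rm var}\bar h\|^2$. On a violated clause they disagree on at least one of three variables, so this probability is at most $29/30$. Splitting $r_u$ into its mean and its deviation gives $\|G_{\rm var}h\|\le\sqrt{29/30}+s$. For $s<1/120$ this is at most $1-1/120$, which finishes the case $L=1$.

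For the induction step, apply $G_1^{\otimes(L-1)}$ to the first $L-1$ copies. Fix their questions and labels, and use the case $L=1$ in the last copy. This gives
$$
\|Gh\|^2\le(1-c_0p)\,\mathbb E_{u_L}\|G_1^{\otimes(L-1)}h^{u_L}\|^2,
$$
where $h^{u_L}$ is $h$ with the last clause fixed and the last label summed out. Thus (4) follows.

*The NO case.* Given $z$, let $\ell_u$ maximize $|z_u(j)|$ over $j$, and put $\alpha_u=|z_u|_\infty$. Given $u$, two labels differing in $d$ copies have the same image with probability at most $(2p)^d$. Cauchy–Schwarz gives
$$
\mathbb E\big[\,|(\pi z_u)(\pi\ell_u)-z_u(\ell_u)|\ \big|\ u\big]\le\tau|z_u|,\qquad\tau^2=(1+24p^2)^L-1.
$$
Put $h_u=\alpha_ue_{\ell_u}$. Comparing $z_u(\ell_u)$ with $(Gz)_w(\pi\ell_u)$, multiplying by $\alpha_u$ and averaging yields
$$
\|\alpha\|^2\le\mathbb E\big[\alpha_u|(Gz)_w(\pi\ell_u)|\big]+\|\alpha\|\big(\Delta(z)+\tau\|z\|\big).
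$$
The expectation equals $\mathbb E\sum_\beta(Gh)_w(\beta)\,|(Gz)_w(\beta)|$, which is at most $\|Gh\|\,\|Gz\|$. By (4),
$$
\|\alpha\|\le(1-c_0p)^{L/2}\|Gz\|+\Delta(z)+\tau\|z\|.
$$
Take $p=r^{-2}$ and $L=r^3$ for an integer $r$. For large $r$, depending only on $\delta$, we have $(1-c_0p)^{L/2}\le\delta^{3/2}/3$ and $\tau\le\delta/3$. Each of the three terms is then at most $\frac\delta3(z^\top Qz/|V|)^{1/2}$. ■

We also need a standard consequence of the central limit theorem. Here $W_2$ is the 2-Wasserstein distance between laws.

**Lemma 8.** Let $Y_j$ be i.i.d. bounded centered random vectors, and let $\mathbf g$ be a centered Gaussian with the same covariance. For every $\eta>0$ there is $\Lambda_\eta$ such that, for all $k$ and $z\in\mathbb R^k$,
$$
W_2\Big(\sum_jz_jY_j,\ |z|\mathbf g\Big)\le\eta|z|+\Lambda_\eta|z|_\infty.
$$

*Proof:* By scaling, take $|z|=1$. Along any sequence with $|z|_\infty\to0$, Lindeberg's theorem gives convergence in law. The second moments agree, so the distance tends to zero. It is thus at most $\eta$ when $|z|_\infty$ is below some positive threshold. Above that threshold, use the uniform bound $2(\mathbb E|Y_1|^2)^{1/2}$. ■

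### 3.3 Box Supports

Define $\kappa:[0,1]\to[0,1]$ by
$$
\kappa\big(\sin^2(\theta/2)\big)=\frac{\sin\theta-\theta\cos\theta}\pi,\qquad0\le\theta\le\pi.
$$
Its derivative is $2\theta/\pi$, so $\kappa$ is an increasing convex bijection. For standard Gaussians $g,g'$ with correlation $\cos\theta=1-2p$, polar coordinates give
$$
\mathbb E(-gg')_+=\frac2\pi\int_0^\theta\sin t\,\sin(\theta-t)\,dt=\kappa(p).\tag{5}
$$
This is the arc-cosine kernel of Cho and Saul (2009), at the supplementary angle.

**Theorem 9.** If P ≠ NP, then for box supports and every $R>1$,
$$
\Psi(R)=\frac1{\kappa^{-1}(1/R)}.
$$
In particular, $\Psi(R)\sim4(R/(3\pi))^{2/3}$ as $R\to\infty$.

*Proof: The test.* We use a one-sided version of the relaxation and Gaussian rounding of Ben-Tal and Nemirovski (2002). Solve the concave program
$$
\bar\gamma=\max_{Z\succeq0,\ \operatorname{tr}Z=1}\ \frac12\sum_j\big(w_j-b_j^\top Zc_j\big),\qquad w_j=\sqrt{b_j^\top Zb_j\cdot c_j^\top Zc_j},
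$$
and return $\lambda_0\bar\gamma$. Taking $Z=vv^\top$ and using (3) shows that $\gamma\le\bar\gamma$.

At an optimal $Z$, write $b_j^\top Zc_j=w_j(1-2p_j)$ with $p_j\in[0,1]$. By (2), $\sum_jw_j\le1$. For $v\sim\mathcal N(0,Z)$, identity (5), convexity and $\kappa(0)=0$ give
$$
\gamma\ge\mathbb E\phi(v)=\sum_jw_j\kappa(p_j)\ge\kappa\Big(\sum_jw_jp_j\Big)=\kappa(\bar\gamma).
$$
So $\gamma\le1/R$ implies $\bar\gamma\le\kappa^{-1}(1/R)$.

*The reduction.* Given $S>1/\kappa^{-1}(1/R)$, choose a rational $p>1/S$ with $\kappa(p)<1/R$. As in the noise test of Khot et al. (2007), take two uniform signs that disagree with probability $p$. Realize them on a finite uniform space $\Omega$ whose size is a perfect square. Let $(Y_j,Y'_j)_{j\le k}$ be independent copies on $\Omega^k$.

Take $Q$ from Lemma 7. Use the consensus model with $n=k|V|$, $m=|V||\Omega|^k$, $\Xi=[-1,1]^m$, $D=0$ and the isometries
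$$
(Bz)_{u,\omega}=|\Omega|^{-k/2}\langle z_u,Y(\omega)\rangle,\qquad
(Cz)_{u,\omega}=|\Omega|^{-k/2}\langle z_u,Y'(\omega)\rangle.
$$
Since $k$ is constant, this has polynomial size. Lemmas 4 and 5 give
$$
\gamma=\max_{z^\top Qz\le1}\sum_u\mathbb E\big(-\langle z_u,Y\rangle\langle z_u,Y'\rangle\big)_++O(\delta).
$$

At a labeling, each summand equals $p$. After normalization, the YES case gives $\gamma\ge p-O(\delta)$.

In the NO case, couple each pair of sums to a Gaussian pair by Lemma 8. All four variables have standard deviation $|z_u|$. By (5) and Cauchy–Schwarz, the summand is at most
$$
\kappa(p)|z_u|^2+2|z_u|\big(\eta|z_u|+\Lambda_\eta|z_u|_\infty\big).
$$
Summing gives $\gamma\le\kappa(p)+2\eta+2\Lambda_\eta\delta+O(\delta)$. Choose $\eta$ small, and then $\delta$.

The asymptotic formula follows from $\sin\theta-\theta\cos\theta\sim\theta^3/3$. ■

**Remark 10.** The YES instances of Theorems 6 and 9 lose uniqueness as well as monotonicity. All agents use the same projector $\Theta$, with $\Theta D=0$ and $B^\top\Theta C$ diagonal. In Theorem 9, diagonality follows by flipping the signs of one pair $(Y_j,Y'_j)$. The attained Jacobian is therefore symmetric, and singular at $\lambda=\lambda_0\Gamma(\Theta)$.

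A suitable linear term $a$ then makes $F$ vanish on a segment. Each $H_i$ is convex in $x_i$, so this segment consists of DRNE. Both barriers thus also apply to tests that only certify uniqueness for all datasets and linear terms.

### 3.4 Boxes of Bounded Dimension

**Theorem 11.** Fix $m_0\ge1$. If P ≠ NP, then for box supports of dimension at most $m_0$,
$$
\Psi(R)=(2+o(1))\frac R{\ln R}\qquad(R\to\infty).
$$
The hardness holds already for $n=m=1$ and $f_i(x,\xi_i)=\frac12x^\top Ax+\xi_i\sum_lx_l$.

*Proof: The test.* We combine a relaxation with low-rank enumeration in the spirit of Frieze and Kannan (1999). Put $\varepsilon=R^{-2}$. By (2), at most $\lceil m_0/\varepsilon^2\rceil$ leading right singular vectors of $\tilde C$ span a nonzero space $W$ with $|\tilde Cz|\le\varepsilon|z|$ on $W^\perp$. Let $\mathcal U$ be an $\varepsilon$-net of the unit sphere of $W$. Its size is bounded in terms of $R$ and $m_0$.

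For $u\in\mathcal U$, put $\beta_j=\langle b_j,u\rangle\langle c_j,u\rangle$, so that $\sum_j|\beta_j|\le1$. For $t\ge0$ and $z\perp W$, define
$$
\phi_u(t,z)=\sum_j\big(-t\langle c_j,u\rangle\langle b_j,z\rangle-t^2\beta_j\big)_+.
$$
This differs from $\phi(tu+z)$ by at most $\varepsilon(t^2+|z|^2)$. For $\sigma\ge0$, let
$$
\psi_\beta(\sigma)=\max_{0\le t\le1}(t\sigma-t^2\beta)=
\begin{cases}\sigma^2/(4\beta),&\sigma<2\beta,\\ \sigma-\beta,&\sigma\ge2\beta.\end{cases}
$$
This function is concave in $\sigma^2$. We can therefore compute
$$
\omega_u=\max_Z\sum_j\psi_{\beta_j}(\sigma_j),\qquad\sigma_j^2=\langle c_j,u\rangle^2\,b_j^\top Zb_j,
$$
over $Z\succeq0$ supported on $W^\perp$ with $\operatorname{tr}Z\le1$. Since $\phi$ is 2-Lipschitz on the unit sphere, $\gamma\le\max_u\omega_u+3\varepsilon$. The test returns $\lambda_0$ times this bound.

*Analysis of the test.* Suppose $\gamma\le1/R$. Fix $u$ and a feasible $Z$. With $g$ standard Gaussian, put
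$$
e(t)=\sum_j\mathbb E(\sigma_jg-t\beta_j)_+.
$$
Averaging $\phi_u(t,z)$ over $z\sim\mathcal N(0,Z)$ gives $te(t)\le(R^{-1}+\varepsilon)(1+t^2)$. Use this bound for $t\ge R^{-1/2}$, and use the fact that $e$ is 1-Lipschitz for smaller $t$. We obtain
$$
\int_0^1e(t)\,dt\le\frac{\ln R+O(1)}{2R},\qquad e(1)\le\frac4R.\tag{6}
$$

We claim that
$$
\psi_\beta(\sigma)\le\int_0^1\mathbb E(\sigma g-t\beta)_+\,dt+7\,\mathbb E(\sigma g-\beta)_+.\tag{7}
$$
For $\sigma\ge2\beta$, this follows from $\mathbb P(g\ge1)>1/7$. The case $\sigma=0$ is immediate. For $0<\sigma<2\beta$, put $r=\beta/\sigma>1/2$. The integral equals
$$
\frac{\sigma^2}{4\beta}-\frac{\sigma^2}{2\beta}\mathbb E(g-r)_+^2.
$$
Gaussian integration by parts gives $r\,\mathbb E(g-r)_+^2\le\mathbb E[g(g-r)_+^2]=2\,\mathbb E(g-r)_+$. The subtracted term is thus at most $r^{-2}\mathbb E(\sigma g-\beta)_+$, which proves (7).

Summing (7) and using (6) gives $\omega_u\le(\ln R+O(1))/(2R)$, as required.

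*The reduction.* Fix an integer $M$ and a rational $\rho\in(0,1]$, and take $Q$ from Lemma 7. Agents are triples $i=(u,s,\omega)$, with $u\in V$, $s\in\{1,\dots,M\}$ and $\omega\in\{1,\dots,M!\}^k$. Write $\mathbb E_i$ for the average over agents. For each $s$, the variables
$$
Y^s_j=\mathbf 1\{\omega_j\le M!/s\}-1/s
$$
are i.i.d. and centered, with variance at most $\min(1/s,1/4)$. For $t\in\mathbb R$, define
$$
y_i(t,z)=t-2\rho\langle z_u,Y^s\rangle,\qquad q(t,z)=t^2+z^\top Qz/|V|.
$$
Then $\mathbb E_iy_i=t$ and $\mathbb E_iy_i^2\le q(t,z)$. Define the symmetric rational matrix $A$ by the least-squares problem
$$
\frac{v^\top Av}N=\min_{t,z}\big\{q(t,z)+\delta^{-2}\,\mathbb E_i(v_i-y_i(t,z))^2\big\}.
$$
Use the costs in the statement, with $\Xi_i=[-1,1]$.

Cauchy–Schwarz gives $\mu\ge(1+\delta^2)^{-1}$, and $v=\mathbf 1$ gives $\mu\le1$. Also, $2\lambda_0=N/\mu$. The set $\{v:v^\top Av\le N\}$ contains $\{y(t,z):q\le1\}$ and lies within root mean square distance $\delta$ of it. Hence Lemma 4 gives
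$$
\gamma=\mu\max_{v^\top Av\le N}\mathbb E_i(-v_i\bar v)_+
=\max_{q(t,z)\le1}\mathbb E_i\big(2\rho t\langle z_u,Y^s\rangle-t^2\big)_++O(\delta).
$$

*YES instances.* Take the labeling $z$ and $t=\rho$, and normalize. Since $Y_j^s=1-1/s$ with probability $1/s$,
$$
\gamma\ge\frac{\rho^2}{M(1+\rho^2)}\sum_{s=1}^M\frac1s\Big(1-\frac2s\Big)-O(\delta)
\ge\frac{\rho^2(\ln M-4)}{M(1+\rho^2)}-O(\delta).
$$

*NO instances.* Apply Lemma 8 to each of the $M$ distributions, with a common $\Lambda_\eta$. Replacing the sums by Gaussians changes the objective by at most $2\eta+2\Lambda_\eta\delta$. By convexity, we may then increase their variances to $|z_u|^2/s$. The objective vanishes at $t=0$. For $t\ne0$ and real $y$,
$$
\sum_{s\ge1}\big(y/\sqrt s-t^2\big)_+\le\int_0^\infty\big(y/\sqrt s-t^2\big)_+\,ds=y_+^2/t^2.
$$
With $y=2\rho t|z_u|g$, the right side has expectation $2\rho^2|z_u|^2$. Therefore
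$$
\gamma\le2\rho^2/M+2\eta+2\Lambda_\eta\delta+O(\delta).
$$

Finally, choose $\rho=1/\lceil\ln R\rceil$ and $M=\lfloor2\rho^2R\rfloor+1$. Choose $\eta$ and then $\delta$ sufficiently small in terms of $R$. NO instances have $\gamma<1/R$, while YES instances have $\gamma\ge(1-o(1))\ln R/(2R)$. ■

**Remark 12.** Heterogeneous penalties alone produce this last barrier. Replace the supports by $\mathbb R$ in the construction. The Jacobian becomes $A+\sum_ie_i\mathbf 1^\top/(2\lambda_i)$, independently of the data, and is positive definite for every common penalty. With individual penalties, letting some $\lambda_i\to\infty$ recovers (3), so the true floor is unchanged.

## 4. Numerical Illustration

The table evaluates the formulas of Theorems 6 and 9 at $\theta=\pi/2,\ \pi/3,\ \pi/6,\ \pi/12$.

| Available improvement $R$ | Certifiable for polytopes | Certifiable for boxes |
|---|---|---|
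| 3.14 | 1.517 | 2.00 |
| 9.17 | 1.803 | 4.00 |
| 67.5 | 1.971 | 14.9 |
| 529 | 1.996 | 58.7 |

In the last row, allowing one additional inequality in the support reduces the best guarantee from about 59 to below 2.

## 5. Conclusion

For quadratic-bilinear games with squared Euclidean transport cost, and assuming P ≠ NP, we have determined how far efficient tests can improve the penalty floor of Wang et al. (2025) without seeing the data. The answer is exact for polytopes and boxes, and asymptotically exact for boxes of bounded dimension.

The last test is polynomial only for fixed $R$ and $m_0$, because its net is exponentially large in these parameters. Whether a practical test attains the same guarantee remains open.
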